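# How Small Must the Resources Be? Guaranteed Existence of SumAvg-Envy-Free Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** SumAvg-envy-freeness (SAEF) was proposed by Liu and Xiao as a weighted fairness concept that is easier to satisfy than ordinary or weighted envy-freeness. We ask when it is guaranteed. For $n$ agents with weights $w$, let $\mu(w)$ be the threshold beyond which a complete SAEF allocation exists for all non-negative additive utilities in which every resource is worth at most a $1/\mu$ fraction of each agent's total. The threshold is finite exactly when the weights are distinct. For distinct weights we give an explicit quantity $M(w)$ and prove
$$M(w)/280\le \mu(w)\le n^{O(1)}\big(M(w)+\ell\ln \ell\big).$$
Here $\ell=1+\ln(1/\delta)\le M(w)$, and $\delta$ is the smallest logarithmic ratio of two weights, capped at 1. Round robin needs $\mu$ of order $n/\delta$, which can be exponentially far from optimal. For fixed $n$, if just one agent's weight differs from all the others by a constant factor, then $\mu(w)=\Theta(\ell)$. The upper bounds use sunflower theorems, including the recent one of Bucić, He and Lee, and do not give polynomial-time algorithms.

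## 1 Introduction

Fair division studies how to share resources among agents who may value them differently. Envy-freeness asks that nobody prefer another agent's bundle. Weighted envy-freeness [5] makes the same comparison per unit of entitlement. For indivisible resources both concepts are fragile. If two agents have the same utilities, their bundles must satisfy an exact equation, which may have no solution however small the resources are.

Recently, Liu and Xiao [15] introduced *SumAvg-envy-freeness*. An agent accepts another agent's bundle if either the unweighted or the weighted comparison is in her favor. Their experiments show that such allocations exist far more often, and they study the complexity of finding one. They also note that existence can fail, for example with a single resource.

We ask whether this concept admits a worst-case guarantee: *given the weights, how small must the resources be for a SumAvg-envy-free allocation to exist, whatever the utilities?*

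If two weights have ratio about $1+\delta$, the two agents may need bundles that agree to relative precision $\delta$. This suggests that resources must be smaller than about $\delta$ times the total. We show that this is often far from necessary. Agents of nearly equal weight can be balanced with exponential precision if a few resources are set aside. What matters is whether someone else can take the resources that were set aside. We capture this in a formula for every vector of distinct weights.

### 1.1 More Related Work

**Existence of Exact Envy-Freeness.** With independent random utilities, envy-free allocations exist with high probability once there are enough resources [6, 16]. The same holds for weighted envy-freeness with bounded weight ratios [18]. Gorantla et al. [10] prove a deterministic result when some agent's valuation is proportional to no other and every type of resource has enough copies. These results rely on disagreement between the agents. Our guarantees cover all additive utilities, including identical ones, and depend only on the weights.

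**Small Resources.** Measuring an instance by its largest indivisible part goes back at least to Hill's share guarantees [11]. In round robin, an agent envies only earlier agents, and only by one resource [4, 2]. Discrepancy methods give bundles that all agents find nearly equal [17]. Both tools leave an error of the order of one resource or more, so their direct use cannot beat the order $1/\delta$. We know of no earlier guarantee of this kind stated for SumAvg-envy-freeness. When all resources have unit utility, the concept coincides with the *degressive proportionality* required of seat allocations in the European Parliament [8].

**Equal Sums and Sunflowers.** Erdős and Sárközy [7] used sunflowers to find disjoint sets with equal sums. Jin [13] extracts such sets repeatedly for memory reallocation. Bucić, He and Lee [3] proved the Erdős–Szemerédi sunflower conjecture and noted that it gives equal-sum sets among logarithmically many integers. We apply this argument to utility vectors. We also need sets whose sums differ by a small controlled amount. For these we combine the spread lemma [1] with the idea of alternately fixing coordinates and restoring density, known from lifting theorems [9] and related to spread approximations [14].

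## 2 Our Model and Contributions

### 2.1 The Fineness Threshold

There are $n\ge2$ agents, indexed by $[n]$, with weights $0<w_1\le\dots\le w_n$, and a finite set $R$ of resources. Each agent $i$ has a non-negative additive utility $u_i$ with $u_i(R)>0$. A *complete allocation* is a partition $(\pi_1,\dots,\pi_n)$ of $R$.

Following [15], it is *Sum-envy-free* if $u_i(\pi_i)\ge u_i(\pi_j)$ for all $i,j$, and *Avg-envy-free* if $u_i(\pi_i)/w_i\ge u_i(\pi_j)/w_j$ for all $i,j$. It is *SumAvg-envy-free* (SAEF) if each ordered pair satisfies at least one of these inequalities. Equivalently,
$$u_i(\pi_j)\le \max\{1,\,w_j/w_i\}\,u_i(\pi_i)\qquad\text{for all } i,j. \tag{1}$$

**Definition 1.** The *fineness* of an instance is $\min_i\, u_i(R)/\max_{r\in R}u_i(r)$. The *threshold* $\mu(w)$ is the supremum of the fineness over all instances with weights $w$ that have no complete SAEF allocation.

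An instance with one resource shows that $\mu(w)\ge1$.

**Example 1.** Take weights $(N,N+1,3N,3N+1)$ and an odd number $m<N$ of resources, each worth 1 to everyone. By (1), the first two agents must receive equally many resources, and so must the last two. This is impossible, so $\mu(w)=\Omega(N)$.

**Example 2.** The weights $(N,N+1,N+2,3N+6)$ contain three nearly equal entries. Nevertheless, we will see that $\mu(w)=\Theta(\log N)$.

### 2.2 Bounds on the Threshold

Suppose the weights are distinct. The *distance* between two agents is the metric
$$d(i,j)=\min\{1,\ |\ln(w_i/w_j)|\}.$$
The numbers $\gamma_i=d(i,i+1)$ are the *gaps*. Put
$$\delta=\min_i\gamma_i,\qquad \Gamma=\max_i\min_{j\ne i}d(i,j),\qquad \lambda(x)=1+\ln(1/x),\qquad \ell=\lambda(\delta).$$
Thus $\Gamma$ is the distance from the most isolated agent to her nearest neighbor.

**Definition 2.** Let $\varepsilon$ be one of the gaps. An agent is *$\varepsilon$-paired* if another agent is at distance at most $\varepsilon$ from her. Let $\rho(\varepsilon)$ be the least $\rho\ge\varepsilon$ such that every agent is within distance $\rho$ of an $\varepsilon$-paired agent, possibly herself. Define
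$$M=M(w)=\max_{\varepsilon\in\{\gamma_1,\dots,\gamma_{n-1}\}}\ \frac{1+\ln\big(\rho(\varepsilon)/\varepsilon\big)}{\rho(\varepsilon)}.$$

In Section 4, we prove $\mu(w)\ge M/280$ (Theorem 1). In Section 5, we prove two upper bounds with absolute constants (Theorems 2 and 3):
$$\mu(w)=O\!\left(n^7\,\frac{1+\ln(\Gamma/\delta)}{\Gamma}\right),\qquad \mu(w)=O\big(n^{10}(M+\ell\ln\ell)\big).$$

For fixed $n$, these give $\mu(w)=\Theta(M)$ when $n\le3$, when $\Gamma$ is bounded below by a positive constant, and when $M\ge\ell\ln\ell$. In the remaining cases a factor of at most $O(1+\ln\ell)$ is left between our bounds. In Section 6, we relate finding the guaranteed allocations to finding equal subset sums.

Table 1 gives examples. Its last two rows show that $\delta$ and $\Gamma$ alone do not determine the threshold.

| $(\ln w_1,\dots,\ln w_4)$ | $\Gamma$ | Round-robin bound | $\mu(w)$ |
|---|---|---|---|
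| $(0,\ \delta,\ 2\delta,\ 3\delta)$ | $\delta$ | $O(1/\delta)$ | $\Theta(1/\delta)$ |
| $(0,\ \delta,\ 2,\ 2+\delta)$ | $\delta$ | $O(1/\delta)$ | $\Theta(1/\delta)$ |
| $(0,\ \delta,\ 2\delta,\ 2)$ | $1$ | $O(1/\delta)$ | $\Theta(\log(1/\delta))$ |
| $(0,\ \delta,\ 2,\ 2+\sqrt\delta)$ | $\sqrt\delta$ | $O(1/\delta)$ | $\Theta(1/\sqrt\delta)$ |
| $(0,\ \delta,\ \sqrt\delta,\ 2\sqrt\delta)$ | $\sqrt\delta$ | $O(1/\delta)$ | $\Theta(\log(1/\delta)/\sqrt\delta)$ |

*Table 1: Thresholds for four agents as $\delta\to0$.*

## 3 Preliminaries

For $X\subseteq R$, write $v(X)=(u_1(X),\dots,u_n(X))$. Norms are maximum norms, and two vectors are *$\eta$-close* if their difference has norm at most $\eta$. For an interval $I\subseteq[n]$, the gap $\gamma_i$ is *inner* if both $i$ and $i+1$ lie in $I$, and *boundary* if exactly one does. Scaling an agent's utility does not affect (1).

We begin with two simple observations. The first shows that the older concepts have no finite threshold.

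**Observation 1.** *For every $w$ there are arbitrarily fine instances with no complete Sum-envy-free allocation and no complete Avg-envy-free allocation. If two weights are equal, then $\mu(w)=\infty$.*

*Proof.* Give all agents the same rational utilities in $[1,2]$ for $m$ resources, so the fineness is at least $m/2$. By avoiding finitely many hyperplanes, we can ensure that no two disjoint nonempty sets have utility ratio 1 or $w_i/w_j$ for any $i,j$. In each of the three cases, a complete fair allocation would have only nonempty bundles, two of them with such a ratio. ∎

From now on the weights are distinct.

**Observation 2.** *Let $1+\kappa=\min_i w_{i+1}/w_i$, so that $\kappa\ge\delta$. Then $\mu(w)\le n/\kappa+n-1$. If $w_i=(1+\kappa)^i$ for all $i$, then $\mu(w)\ge n/\kappa-1$.*

*Proof.* Suppose every resource is worth at most 1 and $u_i(R)\ge n/\kappa+n-1$. Run round robin from the heaviest agent to the lightest. Then $u_i(\pi_j)\le u_i(\pi_i)$ for $j<i$, and $u_i(\pi_j)\le u_i(\pi_i)+1$ for $j>i$. Summing over $j$ gives $u_i(\pi_i)\ge1/\kappa$, and (1) follows.

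For the lower bound, let $q=\lceil1/\kappa\rceil-1$ and take $nq+n-1$ unit resources. By (1), the bundle sizes satisfy $k_i\le k_{i+1}\le(1+\kappa)k_i$. Since $k_1\le q<1/\kappa$, all sizes are equal. But $n$ does not divide the number of resources. ∎

**Property 1.** *We have $\max\{\ell,1/\Gamma\}\le M\le\lambda(\delta/\Gamma)/\Gamma$. The second inequality is an equality if $n\le3$.*

*Proof.* For fixed $\varepsilon$, the function $\lambda(\varepsilon/x)/x$ is non-increasing for $x\ge\varepsilon$. As $\rho(\delta)\le1$, we get $M\ge\ell$. The number $\Gamma$ is a gap and all agents are $\Gamma$-paired, so $M\ge1/\Gamma$.

The most isolated agent shows that $\rho(\varepsilon)\ge\Gamma$ for every $\varepsilon$, whether she is paired or not. This gives the upper bound. If $n\le3$, then $\rho(\delta)=\Gamma$. ∎

We use three known results.

**Fact A** (consequence of the Shapley–Folkman lemma [19]). *Let $V_1,\dots,V_T\subset\mathbb R^d$ be finite sets of diameter at most $\eta$, and let $x_t\in\operatorname{conv}V_t$. There are $y_t\in V_t$ with $\|\sum_t y_t-\sum_t x_t\|\le d\eta$.*

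Indeed, the lemma rewrites $\sum_t x_t$ so that all but at most $d$ summands lie in their sets $V_t$. The others are rounded arbitrarily.

A *$k$-sunflower* consists of $k$ distinct sets whose pairwise intersections all equal one set, the *core*.

**Fact B** (Bucić, He and Lee [3]). *If $k\ge2$ and $N>32k^3\log_2(3c)$, then every coloring of the subsets of an $N$-element set with $c$ colors has a monochromatic $k$-sunflower.*

The case $k=2$ is the pigeonhole principle.

A nonempty family $\mathcal F$ is *$\kappa$-spread* if every set $T$ is contained in at most $\kappa^{-|T|}|\mathcal F|$ of its members.

**Fact C** (Alweiss et al. [1], in Tao's form; see [14, Theorem 4]). *Let $\mathcal F$ be $\kappa$-spread, with members of size at most $s$. Let $\tau$ be a positive integer, with $\tau p\le1$ and $\kappa p>1$. If $W$ contains each element independently with probability $\tau p$, then $W$ contains a member of $\mathcal F$ with probability at least $1-s\,(5/\log_2(\kappa p))^\tau$.*

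## 4 Non-existence of Fair Allocations

Our instances have $k$ *special* resources, worth $1-2^{-1},\dots,1-2^{-k}$, and some *unit* resources, worth 1. Agents of nearly equal weight cannot hold the special ones.

**Property 2.** *Suppose two agents at distance at most $\varepsilon<1$ both have the utility $u$ just described, and $2\varepsilon\,u(R)\,2^k<1$. Then neither holds a special resource in an SAEF allocation.*

*Proof.* By (1), the utilities of their bundles differ by at most $(e^\varepsilon-1)u(R)\le2\varepsilon u(R)<2^{-k}$.

If either holds a special resource, the difference is an integer plus a nonempty signed sum of distinct numbers from $2^{-1},\dots,2^{-k}$. Such a sum has absolute value in $[2^{-k},1-2^{-k}]$. The difference then has absolute value at least $2^{-k}$, a contradiction. ∎

**Theorem 1.** *For all distinct weights, $\mu(w)\ge M/280$.*

*Proof.* We first show that $\mu(w)\ge\ell/7$. Let $k=\lfloor\frac12\ln(1/\delta)\rfloor$, so $\ell<2k+3$. If $k\le2$, the claim follows from $\mu(w)\ge1$.

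Otherwise, take only $k$ special resources, with the same utility for all agents. We have
$$2\delta\,u(R)\,2^k\le\delta\,4^k<\delta e^{2k}\le1.$$
By Property 2, the two closest agents receive nothing, which violates (1) in a complete allocation. The fineness is at least $k-1\ge\ell/7$.

Now let $\varepsilon$ attain the maximum in Definition 2. Write $\rho=\rho(\varepsilon)$ and $\lambda=\lambda(\varepsilon/\rho)$. Then $M=\lambda/\rho$, $\varepsilon=\rho e^{1-\lambda}$, and $1\le\lambda\le\ell$. If $\rho>1/40$, then $M\le40\ell\le280\,\mu(w)$. So assume $\rho\le1/40$.

Take $k=\lceil\lambda/2\rceil$ special resources and $q=\lfloor M/20\rfloor$ unit resources. Note that $q\ge M/40\ge\lambda\ge k$. The $\varepsilon$-paired agents have the utility $u$ above. All other agents value unit resources at 1 and special resources at 0. The fineness is at least $q\ge M/40$, so it remains to rule out a complete SAEF allocation.

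Suppose one exists. Since $u(R)\le2q\le M/10$,
$$2\varepsilon\,u(R)\,2^k\le\tfrac15\lambda e^{1-\lambda}\cdot2e^{\lambda/2}=\tfrac25\lambda e^{1-\lambda/2}\le\tfrac45.$$
The partner of a paired agent is also paired. Hence, by Property 2, no paired agent holds a special resource.

Let an unpaired agent $i$ hold $q_i$ unit and $k_i$ special resources. Choose a paired agent $j$ within distance $\rho$, and let her hold $q_j$ unit resources. Applying (1) in both directions gives
$$q_i+k_i/2\le\max\{1,w_i/w_j\}\,q_j,\qquad q_j\le\max\{1,w_j/w_i\}\,q_i.$$
Thus $k_i/2\le(e^\rho-1)q_i\le2\rho q_i$. Summing over the unpaired agents gives $k/2\le2\rho q\le\lambda/10$. This contradicts $k\ge\lambda/2$. ∎

## 5 Existence of Fair Allocations

### 5.1 Building nearly equal bundles

Call an instance *flat* if every agent values every resource in $[1/5,1]$. It suffices to treat flat instances.

**Lemma 1.** *If every flat instance with weights $w$ and at least $m_0\ge1$ resources has a complete SAEF allocation, then $\mu(w)\le8nm_0$.*

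*Proof.* Take an instance of fineness at least $f=8nm_0$. Scale it so that $u_i(R)=f$ for all $i$. Then every resource is worth at most 1.

Apply Fact A to the sets $\{0,v(r)\}$ and their midpoints. It splits any $X\subseteq R$ into two parts whose vectors are $n$-close to $v(X)/2$. After $j$ rounds of halving, each of the $2^j$ parts has all utilities within $2n$ of $2^{-j}f$.

Stop when $2^{-j}f\in[4n,8n)$. There are then more than $m_0$ parts, each with all utilities in $[2n,10n]$. Treat the parts as resources and divide the utilities by $10n$. ∎

We will build bundles $B_1,\dots,B_n$ first and choose their owners afterwards.

**Lemma 2.** *Split $[n]$ into intervals, called groups. Let $B_1,\dots,B_n$ partition $R$, with every bundle worth at least $H$ to every agent. A complete SAEF allocation exists if both of the following hold.*

*(a) If $i,j$ lie in one group, whose smallest inner gap is $\gamma$, then $\|v(B_j)-v(B_i)\|\le\gamma H$.*

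*(b) If $j$ lies in the group just after that of $i$, and $\gamma$ is the gap between these groups, then $v(B_j)-v(B_i)\in[0,\gamma H]^n$.*

*Proof.* In both cases, every agent values $B_j$ at most $1+\gamma\le e^\gamma$ times as much as $B_i$. Within each group, let the agents choose their favorite remaining bundle of that group, from the heaviest agent to the lightest.

Let $i<j$ be agents. If they share a group, then $j$ chose first and does not prefer $\pi_i$. Also $u_i(\pi_j)\le e^\gamma u_i(\pi_i)\le(w_j/w_i)u_i(\pi_i)$.

Otherwise, apply (b) across each group boundary between them, and use $e^{\gamma_k}\le w_{k+1}/w_k$. Every agent then values $\pi_j$ between 1 and $w_j/w_i$ times as much as $\pi_i$. So (1) holds. ∎

For $0<\eta\le1$, define
$$L(\eta)=\lceil2^{10}n^5\lambda(\eta)\rceil.$$
The next lemma divides almost all of a set of resources evenly. Its error does not grow with the size of the set.

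**Lemma 3.** *In a flat instance, let $P\subseteq R$, $1\le k\le n$ and $L=L(\eta)$. For every integer $t$ with $0\le t\le\max\{0,|P|-L+1\}$, the set $P$ contains $k$ disjoint subsets of equal size whose total size lies in $[t,t+L)$ and whose vectors are pairwise $2n^2\eta$-close.*

*Proof.* Take any $L$ resources. Color each subset $X$ of them by $|X|$ and the integers $\lfloor u_i(X)/\eta\rfloor$ for $i\in[n]$. The number of colors is $c\le(2L/\eta)^{n+1}$, so $3c\le(2L/\eta)^{2n}$. With $\lambda=\lambda(\eta)$,
$$\log_2(2L/\eta)\le12+5(n-1)+3(\lambda-1)\le9n\lambda.$$
Hence $32n^3\log_2(3c)\le576n^5\lambda<L$, and Fact B gives a monochromatic $n$-sunflower. Delete its core and keep $k$ of the resulting sets. They are disjoint and nonempty, have equal size, and have pairwise $\eta$-close vectors.

Remove such $k$-tuples from $P$ while fewer than $t$ resources have been removed. Before each removal at least $L$ resources remain, and each removal takes at most $L$. So the total lies in $[t,t+L)$.

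For each tuple $(X_1,\dots,X_k)$, consider the $k$ cyclic shifts of $(v(X_1),\dots,v(X_k))\in\mathbb R^{nk}$. They form a set of diameter at most $\eta$, and their average consists of $k$ equal blocks. By Fact A, we can choose one shift per tuple so that the sum is $n^2\eta$-close to a vector with $k$ equal blocks. Taking unions position by position gives the required subsets. ∎

With the largest allowed $t$, fewer than $L(\eta)$ resources of $P$ remain. We call this operation *sharing $P$ among $k$ bundles at precision $\eta$*.

### 5.2 Using the most isolated agent

The simplest way to dispose of the remainder is to give it to the most isolated agent.

**Theorem 2.** *For all distinct weights, $\mu(w)=O\big(n^7\,(1+\ln(\Gamma/\delta))/\Gamma\big)$.*

*Proof.* Let $s$ be an agent at distance at least $\Gamma$ from all others. Put $\eta=\delta/\Gamma$, $L=L(\eta)$ and $E=2n^2\eta$, so $E\le L/5$. By Lemma 1, it suffices to treat a flat instance with $m\ge170nL/\Gamma$ resources. We build the bundles in three steps.

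1. If $s<n$, apply Lemma 3 with $k=n-s$ and $t=15Lk$, and put the sets in $B_{s+1},\dots,B_n$. Each has between $15L$ and $16L$ resources, so its utilities lie in $[3L,16L]$.
2. Apply Lemma 3 to the remaining set $P$ with $k=n$ and $t=|P|-2L$. Add one set to each bundle.
3. Put the rest in $B_s$. It has between $L$ and $2L$ resources, so its utilities lie in $[L/5,2L]$.

Step 2 gives each bundle at least $m/(2n)$ resources. Thus every bundle is worth at least $H=m/(10n)\ge17L/\Gamma$ to every agent.

Use the groups $\{1,\dots,s-1\}$, $\{s\}$ and $\{s+1,\dots,n\}$, omitting empty ones. Within a group, vectors differ by at most $2E=4n^2\delta/\Gamma\le\delta H$. This gives condition (a) of Lemma 2.

For $i<s$, the coordinates of $v(B_s)-v(B_i)$ lie in $[L/5-E,\,2L+E]$. For $j>s$, those of $v(B_j)-v(B_s)$ lie in $[L-E,\,16L+E]$. Both ranges are contained in $[0,17L]\subseteq[0,\Gamma H]$. This gives condition (b). ∎

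### 5.3 Arbitrary weights

Theorem 2 is not tight in the fourth row of Table 1. There, the remainder left by the closer pair can be shared by the other pair at a coarser precision, which leaves a much smaller remainder. In general, we pass the remainder along a sequence of intervals.

**Lemma 4.** *There are intervals $I_0=[n],I_1,\dots,I_T$ with $1\le T\le n-1$, of which only $I_T$ is a singleton, with the following property. For $t<T$, let $\varepsilon_t$ be the smallest inner gap of $I_t$ and let $\rho_t=\rho(\varepsilon_t)$. Then every boundary gap of $I_{t+1}$ is at least $\rho_t/n$.*

*Proof.* We maintain that all boundary gaps of a non-singleton $I_t$ are at least $\varepsilon_t$. This is vacuous for $I_0$.

If $\rho_t=\varepsilon_t$, let $I_{t+1}$ consist of any one agent of $I_t$. Her adjacent gaps are at least $\varepsilon_t$, and we stop.

Otherwise, some agent $s$ is at distance exactly $\rho_t$ from the nearest $\varepsilon_t$-paired agent. Let $I_{t+1}$ be the maximal interval containing $s$ whose inner gaps are all less than $\rho_t/n$. Its boundary gaps are at least $\rho_t/n$. Its members are at distance less than $\rho_t$ from $s$, so none is $\varepsilon_t$-paired.

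Hence either $I_{t+1}$ is a singleton and we stop, or $\varepsilon_t<\varepsilon_{t+1}<\rho_t/n$ and the invariant holds. The $\varepsilon_t$ are strictly increasing gaps, so $T\le n-1$. ∎

An interval can accept extra resources only if the bundle values rise by a suitable margin at its boundaries. That margin may have to be much smaller than the sets found by Lemma 3. The next lemma creates small margins while keeping both sides balanced. Put
$$b=\lceil40n^2\ell\rceil,\qquad \tau=\lceil\log_2(8nb)\rceil,\qquad K=2^{11}n\tau.$$
Note that $bK=O(n^4\ell(1+\ln\ell))$.

**Lemma 5.** *Consider a flat instance, an index $i\in[n-1]$, and an integer $g$ with $1\le g\le b$. Any $4bK$ resources contain disjoint sets $X_1,\dots,X_n$, each of size at most $4b$, such that for some $z\in[g/5,2g]^n$ the vectors*
$$v(X_1)+z,\ \dots,\ v(X_i)+z,\ v(X_{i+1}),\ \dots,\ v(X_n)$$
*are pairwise $\delta$-close.*

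*Proof.* Split the resources into $4b$ blocks of size $K$. A *transversal* contains exactly one resource from each block, and a *partial transversal* at most one.

Classify the transversals $X$ by the integers $\lfloor u_j(X)/\delta\rfloor$ for $j\in[n]$. Since
$$\log_2(8b/\delta)\le9+2(n-1)+3(\ell-1)\le6n\ell,$$
there are at most $(8b/\delta)^n\le2^b$ classes. Let $\mathcal F$ be a largest class. Its members have pairwise $\delta$-close vectors.

For a partial transversal $Z$, define
$$\mathcal F(Z)=\{X\setminus Z: Z\subseteq X\in\mathcal F\},\qquad \sigma(Z)=|\mathcal F(Z)|/K^{4b-|Z|}.$$
Then $\sigma(\emptyset)\ge2^{-b}$, and $\sigma(Z)\le1$ for all $Z$. We enlarge $Z$ by two operations.

*Extension.* Choose $g$ blocks not met by $Z$, and add one resource from each so as to maximize $\sigma$. By averaging, $\sigma$ does not decrease.

*Closure.* Among the sets $S$ disjoint from $Z$ for which $Z\cup S$ is a partial transversal, add one that maximizes $2^{-|S|}\sigma(Z\cup S)$. Comparison with the empty set shows that $\sigma$ grows by a factor of at least $2^{|S|}$. For any $S'$ disjoint from $Z\cup S$, comparison with $S\cup S'$ gives
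$$|\mathcal F(Z\cup S\cup S')|\le(2/K)^{|S'|}\,|\mathcal F(Z\cup S)|.$$
(The left side is zero if the union is not a partial transversal.) So $\mathcal F(Z\cup S)$ is $(K/2)$-spread.

Start by closing the empty set. Then perform rounds, each an extension followed by a closure. Stop after the first round whose closure adds at most $g$ resources.

The bounds on $\sigma$ show that all closures together add at most $b$ resources. In every round that does not stop, the extension adds fewer resources than the closure. So $|Z|\le2b$ at the start of every round, and the extension is always possible. Since $Z$ grows in each round, the process stops.

Let $Z\subset Z'$ be the sets before and after the last round. Both $\mathcal F(Z)$ and $\mathcal F(Z')$ are $(K/2)$-spread, and $g\le|Z'\setminus Z|\le2g$. Put $z=v(Z'\setminus Z)\in[g/5,2g]^n$.

Assign each resource independently and uniformly to one of $n$ sets $W_1,\dots,W_n$. Apply Fact C with $\kappa=K/2$ and $p=1/(n\tau)$, so that $\kappa p=2^{10}$. For either family, a given $W_j$ contains no member with probability at most $4b\,2^{-\tau}\le1/(2n)$.

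By a union bound, there are disjoint sets $X_j\subseteq W_j$ with $X_j\in\mathcal F(Z')$ for $j\le i$ and $X_j\in\mathcal F(Z)$ for $j>i$. Adding $v(Z)$ to each vector in the statement gives the vector of a member of $\mathcal F$. Hence these vectors are pairwise $\delta$-close. ∎

We can now prove the general upper bound.

**Theorem 3.** *For all distinct weights, $\mu(w)=O\big(n^{10}(M+\ell\ln\ell)\big)$.*

*Proof.* By Lemma 1, it suffices to treat a flat instance with $m\ge Cn^9(M+\ell\ln\ell)$ resources, for a large absolute constant $C$. Take the intervals of Lemma 4, and define
$$\eta_t=\varepsilon_t/\rho_t,\qquad \beta(x)=\frac{xm}{32n^2}.$$
Definition 2 gives $L(\eta_t)\le2^{11}n^5\rho_tM$, and Property 1 gives $\ell\le M$. So for large $C$,
$$b\le\beta(1),\qquad 4bK\le m/2,\qquad L(\eta_t)\le\frac{\beta(\rho_t)}{20n^2}\quad(t<T).$$
Using $2n^2\le L(\eta_t)$, the last inequality has two consequences:
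$$L(\eta_t)\le\frac{\beta(\gamma)}{20n}\qquad\text{if }\gamma\ge\rho_t/n, \tag{2}$$
$$2n^2\eta_t\le\frac{\beta(\gamma)}{20n}\qquad\text{if }\gamma\ge\varepsilon_t. \tag{3}$$

Call a gap $\gamma$ *wide* if $\beta(\gamma)\ge1$. Cut $[n]$ into groups at the wide gaps. By (2), all boundary gaps of the intervals $I_t$ are wide. Hence each $I_t$ is a union of groups.

*Phase 1: creating margins.* For each wide gap $\gamma_i$, let $G_i=\lfloor\beta(\gamma_i)\rfloor$. Write $G_i$ as a sum of $\lceil G_i/b\rceil$ integers $g$ between 1 and $b$. For each summand, apply Lemma 5 with $i$ and $g$ to unallocated resources, and add $X_j$ to $B_j$ for all $j$.

There are at most $n(\beta(1)/b+1)\le2n\beta(1)/b$ applications. Each allocates at most $4nb$ resources, for a total of at most $8n^2\beta(1)=m/4$. In particular, $4bK$ unallocated resources are always available.

The vectors $z$ belonging to gap $\gamma_i$ have a sum whose coordinates lie in
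$$[G_i/5,\ 2G_i]\subseteq[\beta(\gamma_i)/10,\ 2\beta(\gamma_i)]. \tag{4}$$
Call this sum the *margin* of the gap. After Phase 1, for $i<j$, the vector $v(B_j)-v(B_i)$ equals the sum of the margins between $i$ and $j$, up to an error of norm at most
$$\delta\cdot2n\beta(1)/b\le\beta(\delta)/20. \tag{5}$$

*Phase 2: passing on the remainder.* In stage $t=0,\dots,T-1$, share the unallocated resources among the bundles indexed by $I_t$ at precision $\eta_t$. In stage $T$, put everything that remains in the bundle indexed by $I_T$. The bundles now partition $R$.

Stage 0 starts with at least $3m/4$ resources and leaves fewer than $L(\eta_0)\le m/4$. So every bundle is worth at least $H=m/(10n)$ to every agent.

*Verification.* Let $i<j$ lie in the same group or in consecutive groups, and let $\gamma$ be the corresponding gap in Lemma 2. We claim that each stage $t$ changes $v(B_j)-v(B_i)$ by at most $\beta(\gamma)/(20n)$ in norm.

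- If neither index lies in $I_t$, nothing changes.
- If both lie in $I_t$, then $t<T$ and $\gamma$ is an inner gap of $I_t$. So $\gamma\ge\varepsilon_t$, and the claim follows from Lemma 3 and (3).
- If exactly one lies in $I_t$, then $t\ge1$ and $\gamma$ is a boundary gap of $I_t$. So $\gamma\ge\rho_{t-1}/n$. The stage allocates fewer than $L(\eta_{t-1})$ resources, and the claim follows from (2).

There are at most $n$ stages. Together with (5), the total error is at most $\beta(\gamma)/10$.

If $i$ and $j$ share a group, no margin lies between them, so $\|v(B_j)-v(B_i)\|\le\beta(\gamma)/10$. Otherwise exactly one margin lies between them, and (4) gives $v(B_j)-v(B_i)\in[0,3\beta(\gamma)]^n$. Since $3\beta(\gamma)\le\gamma H$, both conditions of Lemma 2 hold. ∎

Combining the three theorems with Property 1 gives the following corollary, which covers every row of Table 1.

**Corollary 1.** *Fix $n$ and let the weights be distinct. Then $\mu(w)=\Omega(M)$ and $\mu(w)=O(M(1+\ln\ell))$. Moreover:*

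1. *If $n\le3$, then $\mu(w)=\Theta\big((1+\ln(\Gamma/\delta))/\Gamma\big)$.*
2. *If $\Gamma$ is at least a fixed positive constant, then $\mu(w)=\Theta(1+\ln(1/\delta))$.*
3. *If $M\ge\ell\ln\ell$, then $\mu(w)=\Theta(M)$.*

## 6 Finding the Allocations

Above the bound of Observation 2, round robin finds an SAEF allocation in polynomial time. Near the true threshold, the search problem contains a well-known pigeonhole problem. All numbers below are encoded in binary.

**Observation 3.** *For every constant $c$ there is a constant $C$ with the following property. Suppose a polynomial-time algorithm finds a complete SAEF allocation in every three-agent instance with identical utilities, $\Gamma=1$, and fineness at least $c\ell$. Then, given $m\ge C\log_2N$ integers $x_1,\dots,x_m\in[N]$ with $N\ge2$, one can find in polynomial time two disjoint nonempty index sets with equal sums.*

*Proof.* Give resource $j$ utility $mN+x_j$. Let $Q=2m^2N+1$, which exceeds $u(R)$, and use the weights $(Q,\ Q+1,\ 3Q+3)$. Then $\Gamma=1$ and $\ell=O(\log m+\log N)$. The fineness is at least $m/2$, which is at least $c\ell$ for large $C$.

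In the returned allocation all bundles are nonempty, and
$$u(\pi_1)\le u(\pi_2)\le(1+1/Q)\,u(\pi_1)<u(\pi_1)+1.$$
So $u(\pi_1)=u(\pi_2)$. The sum of the $x_j$ over a nonempty set lies in $[1,mN]$. Hence $\pi_1$ and $\pi_2$ have equal sizes and equal sums. ∎

The resulting problem is that of finding collisions for a compressing subset-sum function (see [12]). To our knowledge, no polynomial-time algorithm is known for it.

## 7 Conclusion

For distinct weights and additive utilities, sufficiently small resources guarantee a complete SumAvg-envy-free allocation. Neither Sum-envy-freeness nor Avg-envy-freeness has this property. The required fineness is governed by $M(w)$, and a single isolated agent can reduce it exponentially.

We have not optimized the dependence on $n$, and we leave one further question open. Is $\mu(w)=\Theta(M(w))$ for every fixed $n$ and all distinct weights? The extra term $\ell\ln\ell$ enters only through Lemma 5. It would disappear if, for fixed $n$, the conclusion of that lemma could be obtained from $O(\ell)$ resources.
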